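# EXACT CONDITIONS FOR INPUT-TO-STATE STABILITY OF A TRAFFIC RESERVOIR WITH SECTOR-BOUNDED OUTFLOW UNDER PI-REGULATOR CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the uncertain one-reservoir traffic model of Karafyllis and Papageorgiou under a saturated PI-regulator with gains $k_1,k_2$. We assume that the chords of the outflow function through the set point have slopes within distance $L$ of $1-k_1$, and that the set point lies far enough below the storage capacity. For $0\le k_1\le1$ and $0<k_2<2(1-L)$, we prove that the closed loop is globally exponentially Input-to-State Stable if and only if it has no second equilibrium at nominal demand. Previously this condition was only known to be necessary. For other values of $k_1$, the equivalence holds under one additional inequality. All constants are explicit. The resulting gain region is exact for this class of models: outside it, whenever the class is non-empty, some model satisfies the known necessary conditions on the outflow and is not globally stabilized.

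**Keywords:** discrete-time systems, PI-regulator, saturation, input-to-state stability.

## 1. Introduction

Ramp metering [9] and urban gating [8] treat a part of a road network as a reservoir, whose content is steered by a regulator with integral action. Three features complicate the global analysis of such loops:

- The outflow is uncertain, and it may decrease when the content grows.
- The control is truncated, and the regulator remembers the truncated value.
- A nearly full reservoir rejects part of the inflow.

All three are present in the model of Karafyllis and Papageorgiou [6]:

$$x^+=x-f(d,x)+\min(u+v,a-x).\tag{1.1}$$

Here $x\in[0,a]$ is the storage, $u\in[b_{\min},b_{\max}]$ is the control, with $0\le b_{\min}<b_{\max}$, and $v\in\Re_+$ is the uncontrolled inflow. The uncertainty $d$ varies arbitrarily in a compact set $D$, and

$$f\text{ is continuous},\qquad 0\le f(d,x)\le x\quad\text{on }D\times[0,a].\tag{1.2}$$

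Throughout the paper we assume (1.2) and the following standing hypothesis of [6, Section 3].

**(H1)** *The point $(x^*,u^*,v^*)\in(0,a)\times(b_{\min},b_{\max})\times\Re_+$ satisfies $x^*+v^*+b_{\max}<a$ and $f(d,x^*)=f^*:=u^*+v^*$ for all $d\in D$.*

With $P(s):=\max(b_{\min},\min(s,b_{\max}))$, the PI-controlled system is

$$\begin{aligned}x^+&=x-f(d,x)+\min(u+v,a-x),\qquad y^+=x,\qquad w^+=u,\\ u&=P\big(w-k_1(x-y)-k_2(x-x^*)\big),\qquad (x,y,w)\in[0,a]^2\times\Re.\end{aligned}\tag{1.3}$$

Let $R(t):=|x(t)-x^*|+|y(t)-x^*|+|w(t)-u^*|$. We call (1.3) *exponentially Input-to-State Stable* (exponentially ISS; cf. [3]) if there are $K,\gamma>0$ and $\lambda\in(0,1)$ such that, for all initial states and all inputs $d,v$,

$$R(t)\le K\lambda^tR(0)+\gamma\max_{0\le i<t}|v(i)-v^*|,\qquad t\ge1.\tag{1.4}$$

Theorem 3.2 in [6] establishes an estimate of this type under six sector-like inequalities, called (H2) there, which involve eight auxiliary constants. Theorem 3.5 in [6] gives a necessary condition, namely that no second equilibrium exists. The gap between these results raises two questions:

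1) For which gains is the necessary condition sufficient, for every outflow in a prescribed sector around the slope $1-k_1$?
2) Can saturation destroy global stability when it creates no equilibrium and the unconstrained loop is robustly stable?

Under a bound on the outflow near capacity, which is also part of (H2), we answer the first question completely. The answer to the second, within the same class, is negative for $0\le k_1\le1$. On either side of this interval saturation can produce oscillations, and we determine exactly when.

Later work on discrete-time traffic models has treated uncontrolled networks [7], as well as nonlinear and adaptive feedback laws [4,5]. Metering under capacity drop is analyzed in [2]. The constrained integral controller of [10] requires low gain and a plant that is exponentially stable under constant inputs, which fails at the maximum of a smooth outflow function. Exact PI gain regions for classes of nonlinear plants are obtained in [11,12], in continuous time and without saturation; we adopt their class-wide notion of exactness. For $k_2=0$, the regulator in (1.3) is a stop operator, and scalar linear systems coupled to such an operator are studied in [1]. To our knowledge, the gap in [6] has remained open.

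Section 2 proves the equivalence, and Section 3 shows that the gain region cannot be enlarged. Examples follow in Section 4 and concluding remarks in Section 5.

**Notation.** $\Re_+:=[0,+\infty)$ and $\operatorname{sgn}(0):=0$. Intervals of time consist of integers.

## 2. Global Results

Given $k_1\in\Re$ and $L\ge0$, we consider the models with the following property.

**(S)** *For all $d\in D$,*

$$|f(d,x)-f^*-(1-k_1)(x-x^*)|\le L|x-x^*|,\qquad x\in[0,a],\tag{2.1}$$

$$f(d,x)\le a-x^*,\qquad x\in[a-v^*-b_{\max},a].\tag{2.2}$$

The reference slope $1-k_1$ also appears in the local result [6, Proposition 2.2]. Inequality (2.2) follows from (H1) when $x^*$ maximizes the outflow. Evaluating (S) at $x=0$ and $x=a$ gives $(1-k_1+L)x^*\ge f^*>0$ and $(k_1+L)(a-x^*)\ge f^*$. Hence (S) forces

$$-L<k_1<1+L.\tag{2.3}$$

By the intermediate value theorem, the necessary conditions on $f$ in [6, Theorem 3.5] take the following form.

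**(N)** *$f(d,x)>\min(b_{\min}+v^*,a-x)$ on $D\times[x^*,a]$, and $f(d,x)<b_{\max}+v^*$ on $D\times[0,x^*]$.*

When (N) holds, we denote by $\varepsilon>0$ the smallest slack in these two inequalities. It exists by compactness.

The gain region is defined as follows.

**(G)** *$0<k_2<2(1-L)$ and $k_1\ge L-1$. If $k_1>1$, then also $2L(k_1-1)\le k_2(k_1-L)$.*

For $0\le k_1\le1$, condition (G) reduces to $0<k_2<2(1-L)$.

**Theorem 2.1:** *Suppose that (1.2), (H1), (S) and (G) hold. The following statements are equivalent:*

*(a) Condition (N) holds.*

*(b) For $v\equiv v^*$ and every constant $d\in D$, the only equilibrium of (1.3) is $(x^*,x^*,u^*)$.*

*(c) System (1.3) is exponentially ISS.*

*In this case (1.4) holds with $K=200C$, $\gamma=60C/\delta$ and $\lambda=\lambda_0^{\theta}$, where*

$$\begin{gathered}\mu=1-L-\frac{k_2}2,\qquad C=\frac{8}{\sqrt{k_2\mu^3}},\qquad\lambda_0=\sqrt{1-\frac{k_2\mu}{14}},\\ \delta=\frac{\mu}{14}\min\Big(\frac1C,\frac\varepsilon a\Big),\qquad\theta=\frac{\delta}{\delta+\ln(12C)}.\end{gathered}\tag{2.4}$$

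**Corollary 2.2:** *Suppose that (1.2), (H1) and (2.2) hold, and that all slopes $(f(d,x)-f^*)/(x-x^*)$ lie in $[F_-,F_+]$, where $F_->-1$, $F_+<2$ and $F_+-F_-<2$. Then some PI-regulator renders (1.3) exponentially ISS if and only if (N) holds. In that case one may use any gains with*

$$0\le k_1\le1,\qquad0<k_2<2\min(k_1+F_-,\;2-k_1-F_+).\tag{2.5}$$

The proof of Theorem 2.1 separates two kinds of time instants. A quadratic function decays except at certain saturated instants, which we call critical. At those instants it may increase. We show instead that, for small disturbances, the storage error contracts from one critical instant to the next.

Until the proof of Theorem 2.1, assume (S), (N) and (G). Fix a solution of (1.3), and let $\nu$ be **any** upper bound for $\sup_t|v(t)-v^*|$. Put

$$k=k_2,\qquad\rho=1-\mu=L+k/2,\qquad m=u^*-b_{\min},\qquad M=b_{\max}-u^*,\qquad A=a-x^*-f^*.$$

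Then $A>M$, $\varepsilon\le\min(m,M)$, $|k_1|<2$ and $0<\mu<1$. Since $k\mu\le k(1-k/2)\le1/2$, we also have $C\ge8$ and $\lambda_0>0.98$. Define

$$e_t=x(t)-x^*,\qquad z_t=u(t)-u^*+k_1e_t,\qquad\varphi_t=f(d(t),x(t))-f^*,$$

$$\omega_t=(1-k_1)e_t-\varphi_t,\qquad h_t=|z_t|+L|e_t|+\nu,\qquad Q_t=|e_t|+|z_t|.$$

By (2.1), $|\omega_t|\le L|e_t|$. System (1.3) gives

$$e_{t+1}=\min\big(z_t+\omega_t+v(t)-v^*,\;A-\varphi_t\big),\tag{2.6}$$

$$z_{t+1}=\text{the point of }[k_1e_{t+1}-m,\;k_1e_{t+1}+M]\text{ nearest to }z_t-ke_{t+1}.\tag{2.7}$$

A time $t$ is *critical* if either $u(t)=b_{\min}$ and $z_t>0$, or $u(t)=b_{\max}$ and $z_t<0$. At a critical time, $0<|z_t|\le|k_1||e_t|$. An interval $[s,t]$ is *regular* if $(s,t]$ contains no critical time.

**FACT I:** *For every $t\ge0$:*

$$e_{t+1}\le z_t+L|e_t|+\nu,\tag{2.8}$$

$$e_{t+1}\ge z_t-L|e_t|-\nu,\quad\text{or else}\quad e_t>0\text{ and }e_{t+1}=A-\varphi_t\ge0,\tag{2.9}$$

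$$|e_{t+1}|\le z_t\operatorname{sgn}(e_{t+1})+L|e_t|+\nu\le h_t,\tag{2.10}$$

$$|z_t|\le|e_{t+1}|+2|e_t|+\nu,\tag{2.11}$$

$$\begin{aligned}e_t\ge0\ &\Rightarrow\ e_{t+1}-e_t\le u(t)-b_{\min}+\nu-\varepsilon,\\ e_t\le0\ &\Rightarrow\ e_t-e_{t+1}\le b_{\max}-u(t)+\nu-\varepsilon.\end{aligned}\tag{2.12}$$

**Proof of Fact I:** Inequality (2.8) follows from (2.6). If the first alternative in (2.9) fails, then

$$e_{t+1}=A-\varphi_t<z_t+\omega_t=e_t-\varphi_t+u(t)-u^*.$$

Thus $e_t>A-M>0$, that is, $x(t)>a-v^*-b_{\max}$, and (2.2) gives $\varphi_t\le A$. This proves (2.9). Inequality (2.10) follows from (2.8) and (2.9).

For (2.11), the lower bound on $z_t$ comes from (2.8), and the upper bound is immediate in the first alternative of (2.9). In the second alternative, $z_t\le A+k_1e_t=e_{t+1}+e_t-\omega_t$.

Finally, (2.12) follows from (1.1) and the definition of $\varepsilon$, because $s\mapsto\min(s,a-x)$ is non-decreasing and 1-Lipschitz, and $b_{\max}+v^*<a-x$ for $x\le x^*$. ◁

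**FACT II:** *If $t\ge1$ is not critical, then $z_t$ lies between $0$ and $z_{t-1}-ke_t$. If in addition $z_t>0$, $e_t<0$ and $|e_{t-1}|,|e_t|\le E$, then $h_t\le\rho E+2\nu$.*

**Proof of Fact II:** If the projection (2.7) increases its argument, then $u(t)=b_{\min}$, and so $z_t\le0$. If it decreases its argument, then $z_t\ge0$. This proves the first assertion.

For the second, $z_t\le z_{t-1}+k|e_t|$, while (2.10) gives $z_{t-1}\le LE+\nu-|e_t|$. Hence

$$h_t\le LE+(k+L-1)|e_t|+2\nu,$$

and it remains to note that $k+L-1<k/2$. ◁

The first lemma adapts the classical small-gain estimate for the unconstrained loop.

**Lemma 2.3:** *If $[s,t]$ is regular, then $Q_t\le C(\lambda_0^{t-s}Q_s+\nu)$.*

**Proof:** Let $\ell=1-k/2=L+\mu$ and $V_j=z_j^2/k+\ell e_j^2$. By (2.10),

$$z_je_{j+1}\ge e_{j+1}^2-(L|e_j|+\nu)|e_{j+1}|.$$

For $s\le j<t$, Fact II therefore yields

$$\begin{aligned}V_{j+1}&\le z_j^2/k-2z_je_{j+1}+(k+\ell)e_{j+1}^2\\&\le V_j-\mu(e_j^2+e_{j+1}^2)+2\nu|e_{j+1}|\\&\le V_j-\tfrac\mu2(e_j^2+e_{j+1}^2)+2\nu^2/\mu.\end{aligned}$$

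From (2.11) and $k\ell\le1/2$ we get $kV_j\le7(e_j^2+e_{j+1}^2+\nu^2)$. Thus $V_{j+1}\le\lambda_0^2V_j+3\nu^2/\mu$, and

$$V_t\le\lambda_0^{2(t-s)}V_s+\frac{42\nu^2}{k\mu^2}.$$

The claim follows from $V_s\le Q_s^2/k$ and $Q_t^2\le(k+1/\ell)V_t\le3V_t/(2\mu)$. ◁

The next lemma is the key step. It says that, on a regular interval, the storage error cannot set a new record while $z$ is positive and above its initial level.

**Lemma 2.4:** *Let $[s,t]$ be regular, and suppose that $\mu h_j\ge2\nu$ on $[s,t]$.*

*(i) If $|e_j|\le E$ on $[s,t]$ and $z_t>\max(z_s,0)$, then $h_t\le\min(\rho E+2\nu,\,E)$.*

*(ii) If $z_j>0$ and $z_j\ge z_s-k|e_s|$ on $[s,t]$, then $|e_j|\le|e_s|$ on $[s,t]$.*

*Both statements remain true with $(e,z)$ replaced by $(-e,-z)$.*

**Proof:** We prove (i) and (ii) together by induction on $t-s$. For $t=s$, (i) is vacuous and (ii) is trivial. Let $t>s$.

For (ii), put $B=|e_s|$. By the induction hypothesis, $|e_j|\le B$ on $[s,t-1]$. There are three cases.

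CASE 1: $e_t<0$. By (2.10), $|e_t|\le LB+\nu-z_{t-1}$, so

$$|e_t|+h_{t-1}\le2LB+2\nu\le2LB+\mu h_{t-1}.$$

Since $|e_t|\le h_{t-1}$, we obtain $(2-\mu)|e_t|\le2LB$. As $2L\le2-\mu$, this gives $|e_t|\le B$.

CASE 2: $e_t\ge0$ and $z_{t-1}>z_s$. Statement (i) on $[s,t-1]$ gives $e_t\le h_{t-1}\le B$.

CASE 3: $e_t\ge0$ and $z_{t-1}\le z_s$. Fact II gives $z_s-kB\le z_t\le z_s-ke_t$, so $e_t\le B$.

For (i), let $r\ge s$ be the smallest index such that $z_j\ge z_t$ on $[r,t]$. Then $r>s$, and Fact II gives

$$z_{r-1}<z_t\le z_r\le z_{r-1}-ke_r.$$

Consequently $e_r<0$, and $z_j>z_{r-1}\ge z_r-k|e_r|$ on $[r,t]$. Statement (ii) on this shorter interval gives $|e_t|\le|e_r|$. By Fact II,

$$h_t\le h_r\le\rho E+2\nu.$$

Since $2\nu\le\mu h_t$ and $\rho=1-\mu>0$, it follows that $h_t\le E$.

We have used only (2.10) and the first assertion of Fact II, together with their consequences. Both are invariant under the change of sign. ◁

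**Lemma 2.5:** *Let $s$ be critical, let $t>s$, and suppose that no critical time lies strictly between $s$ and $t$. If $\nu\le\delta|e_s|$, then $|e_t|\le(1-\delta)|e_s|$.*

**Proof:** Put $E=|e_s|\in(0,a]$. Since $\nu$ is only an upper bound, we may take $\nu=\delta E$. Then

$$14C\nu\le\mu E,\qquad14\nu\le\mu\varepsilon.\tag{2.13}$$

We treat the case $u(s)=b_{\min}$, in which $Z:=z_s=k_1e_s-m>0$.

Let $n=t-1$. By induction on $t$, we may assume that $|e_j|\le E$ on the regular interval $[s,n]$. Suppose, for a contradiction, that $|e_{n+1}|>E-\nu$. Then (2.10) and (2.13) give

$$h_n>E-\nu\ge\rho E+2\nu.\tag{2.14}$$

*Step 1: Lemma 2.4 applies on $[s,n]$.* By (2.13) and (2.14), $\mu h_n\ge2\nu$. If $h_j<2\nu/\mu$ for some $j\in[s,n-1]$, then $Q_{j+1}\le(2+k)h_j\le8\nu/\mu$. Lemma 2.3 would give

$$h_n\le Q_n+\nu\le10C\nu/\mu<E-\nu,$$

contrary to (2.14).

*Step 2: reduction to $k_1>1$.* Lemma 2.4(i), applied with both signs, and (2.14) show that $0\le z_n\le Z$. In fact $z_n>0$, because $h_n>LE+\nu$. If $e_{n+1}$ were negative, (2.10) would give $|e_{n+1}|\le LE+\nu\le E-\nu$. Hence $e_{n+1}>E-\nu$.

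If $k_1\le0$, then (G) gives $h_n\le(L-k_1)E-m+\nu\le E-\varepsilon+\nu\le E-\nu$, a contradiction. Thus $k_1>0$ and $e_s=E$.

Moreover, $e_n\ge0$. This is clear for $n=s$, and otherwise it follows from Fact II and (2.14). Put $\kappa=k_1-1$. Since

$$u(n)-b_{\min}=z_n-Z+k_1(E-e_n),$$

inequality (2.12) gives $Z-z_n+\varepsilon-2\nu<\kappa(E-e_n)$. By (2.13),

$$Z-z_n+12\nu/\mu<\kappa(E-e_n).\tag{2.15}$$

This is impossible if $\kappa\le0$ or $n=s$. From now on, $n>s$ and, by (2.3), $0<\kappa<L$. From (2.14) and Fact II we record

$$z_n>E-Le_n-2\nu,\qquad z_{n-1}\ge z_n+ke_n.\tag{2.16}$$

*Step 3: we claim that*

$$\kappa(E-e_n)\le ke_n+3\nu/\mu.\tag{2.17}$$

Apply (2.9) at time $n-1$. In the first alternative, $e_n\ge z_{n-1}-LE-\nu$, and (2.16) gives

$$(1-L)(E-e_n)\le(2L-k)e_n+3\nu.$$

The last inequality of (G) is equivalent to $\kappa(2L-k)\le k(1-L)$. Multiplying the display by $\kappa/(1-L)\le1/\mu$ proves (2.17).

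In the second alternative, $0<e_{n-1}\le E$ and $e_n=A-\varphi_{n-1}$. Also $E-\nu<e_{n+1}\le A-\varphi_n$. By (2.1),

$$E-e_n-\nu<\varphi_{n-1}-\varphi_n\le(L-\kappa)E+(L+\kappa)e_n.$$

Hence $(k_1-L)(E-e_n)\le2Le_n+\nu$. Multiplying by $\kappa/(k_1-L)\le1$ and using (G) again proves (2.17).

*Step 4: the contradiction.* Inequalities (2.15)–(2.17) imply $z_{n-1}>Z$. Let $r>s$ be the smallest index such that $z_j>Z$ on $[r,n-1]$. Then

$$z_{r-1}\le Z<z_r\le z_{r-1}-ke_r,$$

so $B:=-e_r>0$. Lemma 2.4(ii) gives $|e_j|\le B$ on $[r,n-1]$.

By Fact II and (2.14), $h_r<h_n$. Since $0<z_n<z_r$, this forces $e_n>B$, and hence $h_{n-1}>B$. Lemma 2.4(i) on $[r,n-1]$ now shows that $z_{n-1}\le z_r$. Together with (2.16), this gives

$$Z-z_n\ge z_{r-1}-z_n\ge k(e_n-B)>0.\tag{2.18}$$

By (2.10), (2.18) and (2.16),

$$B\le LE+\nu-z_{r-1}\le LE+\nu-z_n\le Le_n-(1-L)E+3\nu.$$

Substitute this into (2.18), write $E+e_n=(E-e_n)+2e_n$, and use (2.17):

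$$Z-z_n\ge k(1-L)(E+e_n)-6\nu\ge(1-L)(k+2\kappa)(E-e_n)-12\nu/\mu.$$

This contradicts (2.15), because $(1-L)(k+2\kappa)\ge\kappa$. Indeed, for $k>1$ we have $1-L>1/2$. For $k\le1$, condition (G) gives $(1-L)(k+2\kappa)\ge(2-k)\kappa\ge\kappa$.

If $u(s)=b_{\max}$, replace $(e,z,m,u-b_{\min})$ by $(-e,-z,M,b_{\max}-u)$. The only asymmetric ingredient is (2.9), used in Step 3. After the change of sign, (2.8) shows that its first alternative always holds. ◁

**Proof of Theorem 2.1:** Clearly (c) implies (b).

We next show that (b) implies $k_2>0$ and (N), for arbitrary gains and without using (S). This is the argument of [6, Theorem 3.5]. For each $d$ there is $\bar x\in[0,x^*)$ with $f(d,\bar x)=b_{\min}+v^*$. If $k_2\le0$, then $(\bar x,\bar x,b_{\min})$ is an equilibrium. So $k_2>0$. Both inequalities in (N) are strict at $x^*$. If one of them fails, then it becomes an equality at some $(d,\bar x)$ with $\bar x\ne x^*$. This produces the equilibrium $(\bar x,\bar x,b_{\min})$ if $\bar x>x^*$, and $(\bar x,\bar x,b_{\max})$ if $\bar x<x^*$.

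It remains to show that (a) implies (c). Let $s<t$, with no critical time strictly between them. Lemma 2.3 gives

$$|e_t|\le Q_{t-1}+\nu\le2C(\lambda_0^{t-s}Q_s+\nu).\tag{2.19}$$

Suppose that $s$ is critical, so that $Q_s\le3|e_s|$. We claim that

$$|e_t|\le\max\big(\lambda^{t-s}|e_s|,\;8C\nu/\delta\big).\tag{2.20}$$

If $\nu>\delta|e_s|$, this follows from (2.19). Otherwise, (2.19) and Lemma 2.5 show that either $|e_t|\le4C\nu$ or

$$\frac{|e_t|}{|e_s|}\le\min\big(1-\delta,\;12C\lambda_0^{t-s}\big)\le(1-\delta)^{1-\theta}(12C)^\theta\lambda^{t-s}\le\lambda^{t-s}.$$

The last inequality holds because $\theta\ln(12C)=(1-\theta)\delta$. This proves (2.20).

Use (2.19) with $s=0$ up to the first positive critical time, if there is one, and use (2.20) repeatedly afterwards. Since $P$ is 1-Lipschitz, $Q_0\le7R(0)$. We obtain

$$|e_t|\le\max\big(28C\lambda^tR(0),\;8C\nu/\delta\big),\qquad t\ge0.$$

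For $t\ge1$, inequality (2.11) gives $R(t)\le2|e_t|+5|e_{t-1}|+\nu$. Since $\lambda>0.98$,

$$R(t)\le200C\lambda^tR(0)+60C\nu/\delta.$$

The value $R(t)$ does not depend on $v(i)$ for $i\ge t$. We may therefore take $\nu=\max_{i<t}|v(i)-v^*|$, which proves (1.4). ◁

**Proof of Corollary 2.2:** The necessity of (N) was shown above for arbitrary gains. The interval $(-F_-,2-F_+)$ meets $[0,1]$, so (2.5) has solutions. For any of them, (S) and (G) hold with $L=\max(1-k_1-F_-,\;F_++k_1-1)$, and Theorem 2.1 applies. ◁

**Remark 2.6:** To compare the hypotheses with those of [6], suppose that (H2) holds with $q=1$, in the notation used there. Let $T_1=x-x^*+P(u^*+r(x-x^*))-f(d,x)+v^*$, and let $T_2$ be the expression whose modulus is bounded in [6, (3.5) and (3.7)]. The left side of (2.1) equals $|T_2-(1-\beta)T_1|$. Hence (H2) already implies (2.1) on $[0,a-v^*-b_{\min}]$, with $L=\max_i(\lambda_i+\gamma_i)<1$. It also contains (2.2).

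Theorem 2.1 keeps only these two types of inequality and replaces the others by the necessary condition (N). However, it requires (G), and it requires (2.1) on all of $[0,a]$, so we do not claim that it formally contains [6, Theorem 3.2]. The constants (2.4) are crude, and those of [6] may be better when both results apply.

**Remark 2.7:** The proof of (1.4) uses the continuity of $f$ only to obtain $\varepsilon>0$. It therefore also covers discontinuous outflows that satisfy the other assumptions and (N) with a uniform slack.

## 3. Sharpness Results

By (2.3), the class described by (S) is empty unless $-L<k_1<1+L$. In this range, no part of (G) can be relaxed.

**Theorem 3.1:** *Let $L\ge0$, $-L<k_1<1+L$ and $k_2\in\Re$, and suppose that (G) fails. Then there is a model satisfying (1.2), (H1), (S) and (N), with $f$ smooth and independent of $d$, for which (1.3) with $v\equiv v^*$ has a second equilibrium (if $k_2\le0$) or a non-constant solution of period two (if $k_2>0$).*

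**Proof:** Write $k=k_2$ and $J=[1-k_1-L,\,1-k_1+L]$. The interval $J$ meets $(0,1)$. In each case below we choose $F_0\in J\cap(0,1)$, numbers $m,M>0$, and a smooth function $F:\Re\to J$, equal to $F_0$ outside a bounded set, such that

$$eF(e)>-m\ \text{ for }e\ge0,\qquad eF(e)<M\ \text{ for }e\le0.\tag{3.1}$$

From these data we build the model

$$f(x)=F_0x^*+(x-x^*)F(x-x^*),$$

$$b_{\min}=0,\qquad u^*=m,\qquad b_{\max}=m+M,\qquad v^*=F_0x^*-m.$$

The difference $f(x)-F_0x$ is a fixed compactly supported function of $x-x^*$. Hence (1.2) and $v^*\ge0$ hold for large $x^*$. For large $a$, (H1) and (2.2) hold as well. Inequality (2.1) holds by construction, and (3.1) gives (N).

Increasing $a$ if necessary, the storage constraint is inactive on the orbits below. There, with $p=u-u^*$,

$$e^+=(1-F(e))e+p,\qquad p^+=\operatorname{sat}\big(p-k_1(e^+-e)-ke^+\big),\tag{3.2}$$

where $\operatorname{sat}$ is the projection onto $[-m,M]$. Put $\sigma=2k_1+k$. If $m=M$ and $F(-1)=F(1)$, then the points $\pm(1,p)$ form an orbit of period two provided that

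$$p=F(1)-2,\qquad\operatorname{sat}(p+\sigma)=-p.\tag{3.3}$$

CASE 1: $k\le0$. Take $F\equiv F_0$ and $m=M=1$. A second equilibrium was exhibited in the proof of Theorem 2.1.

CASE 2: $k>0$ and $k\ge2(1-L)$. Then $F_1:=2-\sigma/2\le\max J$. If $F_1\in J$, take $F(\pm1)=F_1$ and $m=M$ large. Then (3.1) holds, and (3.3) holds with $p=-\sigma/2$. Otherwise $F_1<F_0$, and we take $F\equiv F_0$ and $m=M=2-F_0$. Then $p=-m$ and $\sigma>2m$, so (3.3) holds.

CASE 3: $0<k<2(1-L)$ and $k_1<L-1$. Now $\sigma<0$, and $2$ is an interior point of $J$. Choose $m=M$ so small that $2m\le-\sigma$ and $2+m\in J$. Choose $F>0$ with $F(\pm1)=2+m$. Then (3.1) holds, and (3.3) holds with $p=m$.

CASE 4: $0<k<2(1-L)$, $\kappa:=k_1-1>0$ and $\kappa(2L-k)>k(1-L)$. Define

$$\xi=\frac{1-L}{1+L-k},\qquad m=k_1-L-\xi,\qquad\bar p=-m+k_1(1-\xi)-k\xi.$$

Then $0<\xi<1$ and

$$m-(L+\kappa)\xi=\kappa(1-\xi)-k\xi>0.\tag{3.4}$$

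In particular, $m>0$ and $\bar p>-m$. Take $M>\max(\bar p,0)$ and $F_0=L-\kappa\in(0,1)$. Let $F(\xi)=-L-\kappa$, and let $F=F_0$ outside a small neighborhood of $\xi$ in $(0,1)$. By (3.4), condition (3.1) holds if the neighborhood is small enough.

The map (3.2) sends $(1,-m)$ to $(\xi,\bar p)$. At the next step,

$$e^+=(k_1+L)\xi+\bar p=L+(1+L-k)\xi=1,\qquad p^+=\operatorname{sat}(-m-k\xi-k)=-m.$$

This is an orbit of period two. The four cases cover all ways in which (G) can fail. ◁

**Remark 3.2:** The proof of Lemma 2.3 uses only the first condition in (G). In Cases 3 and 4, the unconstrained loop is therefore globally exponentially stable, and the oscillation is caused by saturation alone.

**Remark 3.3:** The restriction $F_+-F_-<2$ in Corollary 2.2 cannot be removed, even for other feedback laws. Suppose that, for all $x$ near $x^*$, two values of $d$ give outflows that differ by $2|x-x^*|$. Whatever control is applied, one of them gives $|x^+-x^*|\ge|x-x^*|$. Thus no controller that is ignorant of the current value of $d$ achieves exponential stability.

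## 4. Illustrative Examples

**Example 4.1:** Consider the standard outflow family $f(x)=px\exp(-cx^\alpha)$, with $p\in(0,1]$ and $c,\alpha>0$. With $s=cx^\alpha$ we have $f'(x)=p(1-\alpha s)\exp(-s)$, and therefore

$$-\alpha\exp(-1-1/\alpha)\le f'(x)\le1.$$

For $\alpha\le3.5$, the lower bound exceeds $-0.97$. Corollary 2.2 then shows that (N) characterizes exponential ISS by PI control, at every set point that satisfies (H1) and (2.2).

For $\alpha\le2$, the lower bound exceeds $-0.447$. By (2.5), the single choice $k_1=0.7$, $k_2=0.5$ works for all these models and set points whenever any PI-regulator does. ◁

**Example 4.2:** Take the data of [6, Example 4.1]:

$$f(x)=x\exp(-x/10),\quad x^*=10,\quad u^*=1,\quad v^*=10\exp(-1)-1,\quad b_{\min}=0,\quad b_{\max}=3.1.$$

Global stability is established there for $a=16.8$, $k_1=0.9$ and $k_2=1.08$. We allow any capacity $a>13.1+v^*$.

Since $x^*$ maximizes $f$, inequality (2.2) holds. The chord slopes lie in $[-\exp(-2),\exp(-1)]$, so (2.5) holds for $k_1=0.9$ and $0<k_2\le1.46$. On $[10,a]$, the function $f$ decreases and $x+f(x)$ increases. Thus (N) is equivalent to $f(a-v^*)>v^*$, that is, to

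$$a<\bar a\approx22.885.$$

Below this threshold all the indicated gains give exponential ISS. At or above it, no PI-regulator does.

For $a$ sufficiently close to $\bar a$, assumption (H2) of [6] fails for every choice of gains and auxiliary constants. Indeed, in the notation of [6], inequality (3.4) there, evaluated at $x=a-v^*$, forces $\gamma_1<1-\lambda_1\to0$ as $a\uparrow\bar a$. On $[a-v^*-3.1,\,a-v^*]$, inequality (3.5) there becomes

$$|\beta(f(x)-v^*)-(\beta-k_1)(x-10)-1|\le\gamma_1(x-10),\qquad0<\beta<2.$$

If this held along a sequence $a\uparrow\bar a$, then $k_1$ would be bounded. Passing to a subsequence would give

$$\beta(f(x)-v^*)=1+(\beta-k_1)(x-10)$$

on an interval. This is impossible for $\beta=0$, and it is impossible for $\beta>0$ because $f$ is not affine on any interval. ◁

**Example 4.3:** Let $k_1=1.2$, $k_2=0.1$ and $L=0.5$. Case 4 of Theorem 3.1 gives a smooth outflow that satisfies (N) and has chord slopes in $[-0.7,0.3]$. Its storage can alternate forever between $x^*+1$ and $x^*+5/14$. By Corollary 2.2, lowering $k_1$ to $1$ makes the same model exponentially ISS. ◁

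## 5. Concluding Remarks

For models that satisfy (H1) and (S), and for gains in the region (G), the necessary condition of [6] is also sufficient for exponential ISS (Theorem 2.1). The region (G) is the largest one on which this holds for the whole class (Theorem 3.1). For a wide range of outflow functions, this settles whether a globally stabilizing PI-regulator exists (Corollary 2.2).

An individual model may still be ISS for gains outside (G), and we have not described all stabilizing gains of a single model. Input delays and interconnected reservoirs are also not covered here.
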